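# Minimax Belief Space Reduction for Inventory Control with Mixture Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much is lost when the belief space of a fixed cost inventory problem is replaced by $N$ representative beliefs per period. For $K$ mixture components and horizon $H$, the theorem of Beck and Pham, applied to a covering of the simplex, bounds the Q-value error by $O(H^3N^{-1/(K-1)})$. This is informative only when $N$ is exponential in $K$. We show that suitably chosen representatives achieve Q-value error and policy loss
$$\widetilde O\Big(\sqrt{H\min\{H,K\}/\log N}\Big)$$
as soon as $\log N$ exceeds a polylogarithmic threshold. We also prove a lower bound that matches up to logarithmic factors until $\log N$ is nearly $\min\{H,K\}$. It holds for every policy with $N$ memory states, even when demand is binary and the policy is designed with full knowledge of the forecast. The upper bound needs no filter stability, stationarity, or separation between components.

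## 1 Introduction

Mixture forecasts turn inventory control into a partially observable Markov decision process (POMDP) whose hidden state is the mixture component. Beck and Pham [1] solve this problem on $N$ representative beliefs and bound the Q-value error by $B^m\sum_s(H-s)^2\delta_s$, where $B^m$ is a cost constant and $\delta_s$ is the mean $\ell_1$ distance to a representative. Like the guarantees for point-based value iteration [2], this bound rests on a covering of the beliefs, which in general gives $\delta_s$ of order $N^{-1/(K-1)}$. Second-order quantization improves the exponent to $N^{-2/(K-1)}$ [3]. Both factors are bounded away from zero when $\log N\le K$, and the experiments in [1] use up to $100$ components with at most $500$ representatives. Finite-window methods avoid coverings but assume filter stability [4]. The recent finite-memory analysis in [5] gives instance-dependent converses, together with upper bounds under a stability condition.

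For prediction, a window of $(\log K)/\varepsilon$ observations is known to give average excess log loss $\varepsilon$ [6]. With $K$ experts and $S$ bits of memory, the optimal regret is $\widetilde\Theta(\sqrt{HK/S})$ [7, 8, 9]. The lower bound for experts, like those for noisy parities [10, 11], concerns a machine that is fixed before the experts' losses or the examples are drawn. In our problem the whole forecast is known in advance and can be built into the controller at no cost. Bounded independence plus noise does defeat such machines [12], but that argument needs many more than $H$ components.

We make three contributions: **(1)** an approximation bound in which the weights $(H-s)^2$ give way to constant weights on one-step forecast errors; **(2)** representatives whose error is $\widetilde O(\sqrt{H\min\{H,K\}/\log N})$; and **(3)** a matching lower bound for all finite-state policies, obtained from a multiscale analysis of random mixtures.

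Several ingredients are borrowed. Error accumulation in simplified filters was studied in [13, 14], and value bounds from one-step prediction errors in [15]. Van Roy [16] showed that aggregating under the right distribution can remove a horizon factor. Conditional means as cluster centers come from Bregman clustering [17], and our cells are the linearity regions of Smallwood and Sondik [18]. Our block forecaster is the argument of [6]. Our pool forecaster adapts the sampled pools and counterfactual analysis of [8, 9], and the dyadic intervals of [19], to log loss. Truncating large likelihood ratios is standard in memory lower bounds [10].

## 2 Problem Statement: Fixed Cost Inventory Control with Finite Memory

Products do not interact in [1], so we treat one product and number the periods $h=0,\dots,H-1$. Demand $d_h$ lies in $\{0,\dots,D\}$. Given integers $I_{\min}\le0\le I_{\max}$, the inventory $I_h\in\{I_{\min}-D,\dots,I_{\max}\}$ evolves as $I_{h+1}=I_h+q_h-d_h$. An integer order $q\ge0$ is feasible if $I_{\min}\le I+q\le I_{\max}$. One period costs
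$$c(I,q,d)=c_{\rm setup}\mathbf 1\{q>0\}+c_{\rm hold}[I+q-d]^++c_{\rm backlog}[d-I-q]^+ .$$

An *$N$-state policy* has a memory $m_h$ with at most $N$ values in each period and a fixed initial value. Its order is a function of $(h,m_h,I_h)$, and $m_{h+1}$ is a function of $(h,m_h,I_h,d_h)$. These functions may depend arbitrarily on the problem data. Randomized $N$-state policies are mixtures of deterministic ones.

Throughout, $H,K,N\ge2$ and $D\ge1$. Logarithms are natural, and $\ell=\log(HK(D+1))$. We write TV, KL, Ent and MI for total variation distance, relative entropy, entropy and mutual information.

## 3 Belief-Aware Inventory Control with Centroidal Reductions

### 3.1 Mixture Model for Demand

A component $k\in\{1,\dots,K\}$ is drawn once from the weights $w$. Given $k$, demands are independent with probabilities $P_h(d\mid k)>0$. This includes the discretized truncated Gaussians of [1], whose locations and scales vary with $h$. We denote the law of the demand path by $\mathbb P$ and set $\mu=\min_{h,k}\mathbb E[d_h\mid k]>0$.

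### 3.2 POMDP Formulation and Belief Dynamics

For a belief $b$, the predictive law and the Bayes update are
$$P_{h,b}(d)=\sum_k b(k)P_h(d\mid k),\qquad T_h(b,d)(k)=\frac{b(k)P_h(d\mid k)}{P_{h,b}(d)}.$$
The exact beliefs are $b_0=w$ and $b_{h+1}=T_h(b_h,d_h)$. With $V^{\rm mix}_H=0$ and $V^{\rm mix}_h=\min_qQ^{\rm mix}_h$, the exact Q-values are
$$Q^{\rm mix}_h(I,b,q)=\sum_dP_{h,b}(d)\big[c(I,q,d)+V^{\rm mix}_{h+1}(I+q-d,T_h(b,d))\big].$$

### 3.3 Belief Space Reduction via Centroids

A *reduction of size $N$* is a sequence of maps $\Pi_h$, each sending the simplex to at most $N$ representative beliefs. As in [1], we set $V_H^{\rm reduced}=0$, $V_h^{\rm reduced}=\min_qQ_h^{\rm reduced}$, and, at a representative $b$,
$$Q^{\rm reduced}_h(I,b,q)=\sum_dP_{h,b}(d)\big[c(I,q,d)+V^{\rm reduced}_{h+1}(I+q-d,\Pi_{h+1}T_h(b,d))\big].$$
The reduced beliefs are
$$\hat b_0=w,\qquad \tilde b_{h+1}=T_h(\hat b_h,d_h),\qquad \hat b_{h+1}=\Pi_{h+1}(\tilde b_{h+1}).$$
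They define the reduced demand law $\hat{\mathbb P}(d_0,\dots,d_{H-1})=\prod_hP_{h,\hat b_h}(d_h)$.

The *greedy policy* minimizes $Q_h^{\rm reduced}(I_h,\hat b_h,\cdot)$ and is an $N$-state policy. Let $\mathrm{Loss}(\Pi)$ be its expected cost under $\mathbb P$ minus $V_0^{\rm mix}(I,w)$, maximized over the initial inventory $I$. Let
$$\mathrm{Err}(\Pi)=\max_{I,q}\big|Q_0^{\rm mix}(I,w,q)-Q_0^{\rm reduced}(I,w,q)\big|.$$

We call a reduction *centroidal* if $\hat b_h=\mathbb E[\tilde b_h\mid\hat b_h]$ under $\mathbb P$ for $1\le h<H$. Each cluster is then represented by its mean instead of its medoid.

### 3.4 Theoretical Guarantees

Our cost constant is
$$B=c_{\rm setup}+\max(c_{\rm hold},c_{\rm backlog})D+c_{\rm hold}I_{\max}\tau,\qquad \tau=\min\{H,(I_{\max}+D)/\mu\}.$$
It is bounded independently of $H$, $K$ and $N$ when mean demand is bounded below. Define the forecast error and two clustering errors by
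$$\varepsilon_s=\mathbb E\,\mathrm{TV}(P_{s,b_s},P_{s,\hat b_s}),\qquad \delta_s=\mathbb E\|\tilde b_s-\hat b_s\|_1,\qquad\kappa_s=\mathbb E\,\mathrm{KL}(\tilde b_s\|\hat b_s).$$

**Theorem 1 (Approximation Error).** *For every centroidal reduction, every period $h$, and every feasible pair $(I,q)$,*
$$\Big|\mathbb E\big[Q_h^{\rm mix}(I,b_h,q)-Q_h^{\rm reduced}(I,\hat b_h,q)\big]\Big|\le B\sum_{s=h}^{H-1}\varepsilon_s .$$
*Moreover, $\mathrm{Err}(\Pi)\le B\sum_s\varepsilon_s$ and $\mathrm{Loss}(\Pi)\le2B\sum_s\varepsilon_s$, where*
$$\sum_s\varepsilon_s\le\sum_{s=1}^{H-1}(H-s)\delta_s,\qquad \sum_s\varepsilon_s\le\sqrt{\tfrac H2\mathrm{KL}(\mathbb P\|\hat{\mathbb P})}\le\sqrt{\tfrac H2\textstyle\sum_{s=1}^{H-1}\kappa_s}.\tag{1}$$

The next two theorems form the main result.

**Theorem 2 (Achievable Error).** *There is an absolute constant $C$ such that, for every instance and each bound below, some centroidal reduction of size $N$ has both $\mathrm{Err}$ and $\mathrm{Loss}$ at most*

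- *(a) $BH\sqrt{2\log K\log(D+1)/\log N}$, for every $N$;*
- *(b) $CB\,(2H)^{1/(2n)}\sqrt{HK\ell^3/n}$, if $N\ge(H(D+1))^{7n}$ for an integer $1\le n\le K$;*
- *(c) $CB\,\ell^2\sqrt{H\min\{H,K\}/\log N}$, if $\log N\ge14\ell^2$.*

**Theorem 3 (Lower Bound).** *Fix $c_{\rm hold},c_{\rm backlog}>0$ and $c_{\rm setup}\ge0$. There is $c_0>0$, depending only on these costs, with the following property. If*
$$\log(NH)\le c_0\min\{H,K\}/\log^4H,$$
*then there is a discretized truncated Gaussian mixture instance with $D=I_{\max}=1$, $I_{\min}=0$ and $\mu\ge c_0$ on which every $N$-state policy, started without inventory, exceeds the optimal cost by at least*
$$\frac{c_0}{\log^{3/2}H}\sqrt{\frac{H\min\{H,K\}}{\log(NH)}}.$$
*On this instance, the same quantity is a lower bound on $\mathrm{Err}(\Pi)$ for every centroidal reduction of size $N$.*

The constant $B$ is bounded on these instances. Theorem 2(c) is therefore optimal in $H$, $K$ and $\log N$ jointly, up to powers of $\ell$, throughout
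$$14\ell^2\le\log N\le c_0\min\{H,K\}/(2\log^4H).$$
The results also show a change of behavior near $H=K$. For $H=K$, any polynomial number of representatives can leave a loss of $\Omega(H/\log^2H)$. For $H\ge K^{1+a}$ with fixed $a>0$, polynomially many representatives make the loss per period polynomially small.

**Scope.** The upper bounds keep the recursion of [1] but choose the cells and representatives differently. Unlike $B^m$, our constant involves $\mu$. Theorem 1 is pointwise at $h=0$, the period whose decision is executed in [1], and bounds a mean difference at later periods. Theorem 3 applies to the greedy policy of every reduction, including medoid clustering. It does not apply to a controller that also stores the exact posterior. When $\log N$ is much larger than $K$, covering bounds can be smaller than Theorem 2(c), and we claim no optimality there.

The constructions are given in Appendix A and the proofs in Appendix B.

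## 4 Conclusion and Future Work

With centroids as representatives, belief space reduction becomes a problem of forecasting with finite memory. This gives the minimax error, up to logarithmic factors, in a range where covering bounds do not improve on the trivial $O(H)$. It remains open to close the logarithmic gap, to find the exact rate for very small $N$, and to treat lost sales, where orders affect what is observed.

## A Supplementary Material and Technical Details

### A.1 From Forecasters to Reductions

An *$N$-state machine* has a fixed initial state $m_0$, at most $N$ states per period, and updates $m_{h+1}=\phi_h(m_h,d_h)$. A *forecaster* is a machine with strictly positive forecasts $F_h(\cdot\mid m)$. We write $F$ for the resulting law of the demand path.

**Algorithm 1 (Centroidal Reduction from a Forecaster).**

1. Set $a_H(m)=0\in\mathbb R^K$. For $h=H-1,\dots,0$, compute
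$$a_h(m)(k)=\sum_dP_h(d\mid k)\big[-\log F_h(d\mid m)+a_{h+1}(\phi_h(m,d))(k)\big].$$
2. For $h=1,\dots,H-1$ in turn, assign each belief $b$ to the cell of the first $m$ that minimizes $\langle b,a_h(m)\rangle$. Let $\Pi_h$ send each cell to the conditional mean of $\tilde b_h$ in that cell. Cells of probability zero go to any existing representative.

The output is centroidal by the tower property and has size $N$.

### A.2 Pool Forecaster

For real $U\ge H$ and $x\in(0,1]$, let $[x]_U$ be the smallest number $e^{-i/U}$, with $i\ge0$ an integer, that is at least $\max\{x,1/(U(D+1))\}$. The rounded likelihoods $\bar P_h(d\mid k)=[P_h(d\mid k)]_U$ satisfy
$$\bar P_h\ge P_h,\qquad\sum_d\bar P_h(d\mid k)\le e^{1/U}(1+1/U)\le e^{2/U}.\tag{2}$$
The number of possible values of a product of at most $H$ rounded numbers, or of a ratio of two such products, is at most
$$2HU\log(U(D+1))+1\le(U(D+1))^3.\tag{3}$$

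Let $r=\lceil\log_2H\rceil$. The *dyadic intervals* are the integer intervals $[i2^j,(i+1)2^j)\subseteq[0,2^r)$. Each period lies in $r+1$ of them, and every interval of periods is a disjoint union of at most $2(r+1)$ of them.

**Algorithm 2 (Pool Forecaster).** The input is a set $R_J$ of components for each dyadic interval $J$. Put $U=H$ and $\Theta=e^2KH^3$. Start with the pool $\{1\}$ and weight $\omega_1=1$. Each pair $(J,i)$ with $i\in R_J$ is active during $J$ and has a score that starts at $1$. In period $h$:

1. Issue the forecast proportional to
$$g_h(d)=\Big[\sum_{i\in\rm pool}\omega_i\bar P_h(d\mid i)\Big/\sum_{i\in\rm pool}\omega_i\Big]_H .$$
2. Observe $d_h$. Multiply each $\omega_i$ by $\bar P_h(d_h\mid i)$, and the score of each active $(J,i)$ by $\bar P_h(d_h\mid i)/g_h(d_h)$.
3. If some score is at least $K\Theta^2$, replace the pool by $\bigcup_{J\ni h}R_J$ and reset all weights and scores to $1$.

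## B Theoretical Analysis and Proofs

We begin with two structural lemmas and Theorem 1. We then bound the log loss of finite-state forecasters, which gives Theorem 2. The last two subsections prove Theorem 3.

### B.1 Calibration and Regularity Properties

**Calibration of Representatives.** A centroid is the true posterior given the reduced state.

**Lemma 1 (Calibration).** *For a centroidal reduction, the law of $k$ given $\hat b_h$ is $\hat b_h$, and its law given $(\hat b_h,d_h)$ is $\tilde b_{h+1}$. Consequently $\mathbb E[b_h\mid\hat b_h]=\hat b_h$, and $(\hat b_h,d_h)$ has the same law under $\mathbb P$ and $\hat{\mathbb P}$.*

*Proof.* The first claim holds at $h=0$. If it holds at $h$, Bayes' rule gives the second, because $d_h$ is independent of $\hat b_h$ given $k$. Since $\hat b_{h+1}$ is a function of $(\hat b_h,d_h)$, the law of $k$ given $\hat b_{h+1}$ is $\mathbb E[\tilde b_{h+1}\mid\hat b_{h+1}]=\hat b_{h+1}$.

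The tower property now gives $\mathbb E[b_h\mid\hat b_h]=\hat b_h$. Under both laws, $d_h$ has conditional law $P_{h,\hat b_h}$ given $\hat b_h$, so the last claim follows by induction. □

**Dependence on Inventory.** The effect of the current inventory lasts only until that inventory is sold.

**Lemma 2 (Inventory Span).** *For every reduction and all $h,b,I,I'$,*
$$|V_h^{\rm reduced}(I,b)-V_h^{\rm reduced}(I',b)|\le c_{\rm setup}+c_{\rm hold}I_{\max}\tau .$$

*Proof.* Drop the superscript and let $I<I'$. Every level reachable from $I'$ is reachable from $I$, so $V_h(I,b)\le V_h(I',b)+c_{\rm setup}$.

For the other direction, let $\varphi_h(x)$ be either $c_{\rm hold}I_{\max}(H-h)$ or $c_{\rm hold}I_{\max}[x+D]^+/\mu$. For $x\le I_{\max}$ and $\mathbb Ed\ge\mu$, both choices satisfy
$$c_{\rm hold}\mathbb E[x-d]^++\mathbb E\varphi_{h+1}(x-d)\le\varphi_h(x).\tag{4}$$
For the second choice, use monotonicity when $x\le0$ and linearity when $x>0$.

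We prove $V_h(I',b)\le V_h(I,b)+c_{\rm setup}+\varphi_h(I')$ by backward induction, the case $h=H$ being trivial. Let $y=I+q$ be the optimal level at $I$. If $y\ge I'$, order up to $y$ from $I'$. Otherwise $I'>y\ge I_{\min}$, so ordering nothing is feasible. This costs at most $c_{\rm hold}[I'-d]^+$ more in the current period. The next representatives agree, and the next inventories are $y-d<I'-d$. The induction hypothesis and (4) finish the proof. □

### B.2 Proof of the Approximation Bound

*Proof of Theorem 1.* Write $V_s,Q_s$ for the reduced functions, and set $v_s(b)=\min_IV_s(I,b)$ and $u_s=V_s-v_s$.

**Value Error.** Start in period $h$ with $(I,q)$ and continue with any policy based on past demands. Telescoping gives
$$\sum_{s\ge h}c(I_s,q_s,d_s)-Q_h(I,\hat b_h,q)=\sum_{s\ge h}X_s+\sum_{s>h}Y_s,$$
where
$$X_s=c(I_s,q_s,d_s)+V_{s+1}(I_{s+1},\hat b_{s+1})-Q_s(I_s,\hat b_s,q_s),\qquad Y_s=Q_s(I_s,\hat b_s,q_s)-V_s(I_s,\hat b_s)\ge0.$$
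With $b'_d=\Pi_{s+1}T_s(\hat b_s,d)$, we have
$$\mathbb E[X_s\mid d_{<s}]=\sum_d\big(P_{s,b_s}(d)-P_{s,\hat b_s}(d)\big)\big[c(I_s,q_s,d)+u_{s+1}(I_s+q_s-d,b'_d)+v_{s+1}(b'_d)\big].$$

The term $v_{s+1}(b'_d)$ depends only on $(\hat b_s,d)$. Its contribution has mean zero, because $\mathbb E[b_s\mid\hat b_s]=\hat b_s$. By Lemma 2, the rest of the bracket varies by at most $B$ as $d$ varies. Hence $|\mathbb EX_s|\le B\varepsilon_s$.

The optimal continuation has expected cost $\mathbb EQ_h^{\rm mix}(I,b_h,q)$ and $Y_s\ge0$, which proves one direction. The greedy continuation has at least this cost and $Y_s=0$, which proves the other. Taking $h=0$ bounds Err. The same identity bounds the cost of the greedy policy by
$$V_0(I,w)+B\sum_s\varepsilon_s\le V_0^{\rm mix}(I,w)+2B\sum_s\varepsilon_s.$$

**The $\ell_1$ Bound.** Consider the joint laws $\nu_h=\mathbb P(d_{<h})b_h(k)$ and $\hat\nu_h=\hat{\mathbb P}(d_{<h})\hat b_h(k)$. Multiplying both by $P_h(d_h\mid k)$ preserves their distance and yields $\nu_{h+1}$ and $\hat{\mathbb P}(d_{\le h})\tilde b_{h+1}(k)$. By Lemma 1,
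$$\|\nu_{h+1}-\hat\nu_{h+1}\|_1\le\|\nu_h-\hat\nu_h\|_1+\delta_{h+1}.$$
Marginalization does not increase distance, so the triangle inequality gives $\mathbb E\|b_h-\hat b_h\|_1\le2\|\nu_h-\hat\nu_h\|_1$. Thus $\varepsilon_h\le\sum_{s=1}^h\delta_s$, and we sum over $h$.

**The Entropy Bounds.** The chain rule gives $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})=\sum_h\mathbb E\,\mathrm{KL}(P_{h,b_h}\|P_{h,\hat b_h})$. Pinsker's inequality and Cauchy–Schwarz then give the first square root in (1).

By Lemma 1, this sum equals
$$\sum_h\big[\mathrm{Ent}(d_h\mid\hat b_h)-\mathrm{Ent}(d_h\mid d_{<h})\big]=\sum_h\mathrm{MI}(k;d_h\mid\hat b_h)-\mathrm{MI}(k;d_{<H}).$$
Lemma 1 also gives $\kappa_{h+1}=\mathrm{Ent}(k\mid\hat b_{h+1})-\mathrm{Ent}(k\mid\hat b_h,d_h)$. The last display therefore telescopes to
$$\sum_{s=1}^{H-1}\kappa_s-\mathrm{Ent}(k\mid\hat b_{H-1},d_{H-1})+\mathrm{Ent}(k\mid d_{<H})\le\sum_{s=1}^{H-1}\kappa_s.\qquad\square$$

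### B.3 Proof of the Achievable Rate

**Lemma 3 (Conversion).** *Algorithm 1 satisfies $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\mathrm{KL}(\mathbb P\|F)$.*

*Proof.* Let $W_h(b)=\min_m\langle b,a_h(m)\rangle$. By Bayes' rule and Gibbs' inequality,
$$W_h(b)\ge\sum_dP_{h,b}(d)\big[-\log P_{h,b}(d)+W_{h+1}(T_h(b,d))\big].$$
On the cell of $m$, we have $W_h(\tilde b_h)=\langle\tilde b_h,a_h(m)\rangle$ and $W_h(\hat b_h)\le\langle\hat b_h,a_h(m)\rangle$. Averaging over the cell gives $\mathbb EW_h(\hat b_h)\le\mathbb EW_h(\tilde b_h)$. Iterating the two inequalities yields
$$\mathbb E[-\log\hat{\mathbb P}]\le W_0(w)=\mathbb E[-\log F].\qquad\square$$

**Lemma 4 (Finite-State Forecasts).** *Each of the following bounds on $\mathrm{KL}(\mathbb P\|F)$ is achieved by some $N$-state forecaster:*

- *(i) $H\log K\log(D+1)/\log N$;*
- *(ii) $O\big(\ell^3K(2H)^{1/n}/n\big)$, if $N\ge(H(D+1))^{7n}$ and $1\le n\le K$;*
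- *(iii) $12K/\log N$, if $\log N\ge6K\ell$.*

*Proof.* **Part (i).** Restart the exact filter from $w$ every $W=\lfloor\log N/\log(D+1)\rfloor+1$ periods. Storing the current block takes at most $(D+1)^{W-1}\le N$ states. The law $F$ is the product of the block marginals. Its divergence from $\mathbb P$ is the sum, over blocks after the first, of the mutual information between a block and its past. There are at most $H/W$ terms, each at most $\log K$.

**Part (iii).** Take $U=N^{1/(3K)}/(D+1)\ge H$. Store the $K$ products $\omega_k=\prod_{t<h}\bar P_t(d_t\mid k)$, which is possible by (3). Forecast in proportion to $\sum_kw_k\omega_k\bar P_h(d\mid k)/\sum_kw_k\omega_k$. Along any path these quantities multiply to at least the $\mathbb P$-probability of the path. By (2), normalization costs at most
$$2H/U\le2e^{\ell-\log N/(3K)}\le2e^{-\log N/(6K)}\le12K/\log N.$$

**Part (ii): Memory.** Run Algorithm 2, putting each component into each $R_J$ independently with probability
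$$\theta=\frac{n\,(2H)^{-1/n}}{eK(r+1)}.$$
In a given period, at least $n$ pairs are active with probability at most $(eK(r+1)\theta/n)^n=1/(2H)$. So with probability at least $1/2$, every period has at most $n$ active pairs.

In that case the state consists of the starting period of the pool, which determines its members, together with at most $n$ weights and $n$ scores. By (3), there are at most $H(H(D+1))^{6n}\le N$ states.

**Part (ii): Regret.** Fix the true component $k$. Put
$$\lambda=\log(H(D+1)),\quad L=\log(K\Theta^2),\quad L'=2(r+1)L,\quad \rho_h=\log\frac{\bar P_h(d_h\mid k)}{g_h(d_h)}\le\lambda .$$
Since $\sum_dg_h(d)\le e^{3/H}$, the log loss exceeds that of component $k$ by at most $3+\sum_h\rho_h$. Let $s^*$ be the first period whose pool contains $k$, or $H$ if there is none.

*Before $s^*$.* Fix the demand path and the memberships of all components other than $k$. Consider the auxiliary run in which $k$ is deleted from every $R_J$. It does not depend on the memberships of $k$. It also agrees with the actual run in all periods before $s^*$, because a replacement made while $k$ is active puts $k$ in the pool.

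Cut time into consecutive segments, closing each as soon as its sum of auxiliary $\rho_h$ reaches $L'$. Every initial part of a segment has sum at most $L'+\lambda$. Every closed segment contains a dyadic interval with sum at least $L$. Choose one such interval in each closed segment, using only the auxiliary run.

If $k\in R_J$ for a chosen $J$, then $s^*\le\max J+1$. Otherwise the runs would agree on $J$ and no replacement would occur in $J$. The score of $(J,k)$ would then reach $e^L$ by the end of $J$ and force a replacement, a contradiction.

The chosen intervals are distinct, so the events $k\in R_J$ are independent with probability $\theta$. In expectation, at most $1/\theta$ segments begin before $s^*$. Hence
$$\mathbb E\sum_{h<s^*}\rho_h\le(L'+\lambda)/\theta .$$

*From $s^*$ on.* Let $\mathcal G$ be the event that $\prod_t\bar P_t(d_t\mid i)/\bar P_t(d_t\mid k)<\Theta$ for every $i$ and every interval of periods. By (2), each product has mean at most $e^2$. Markov's inequality gives $\Pr(\mathcal G^c)\le KH^2e^2/\Theta=1/H$.

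On $\mathcal G$, the normalized weight of $k$ in the pool is at least $1/(K\Theta)$. Over any interval after $s^*$ without a replacement, the total pool weight telescopes, so
$$\prod_tg_t(d_t)\ge\frac1{K\Theta}\prod_t\bar P_t(d_t\mid k).$$
All scores therefore stay below $K\Theta^2$, and no further replacement occurs. The pool starts with equal weights, so $\sum_{h\ge s^*}\rho_h\le\log K$. Off $\mathcal G$, this sum is at most $H\lambda$.

*Fixing the sets.* By convexity, $\mathrm{KL}(\mathbb P\|F)\le\sum_kw_k\mathrm{KL}(\mathbb P(\cdot\mid k)\|F)$. Its mean over the sets $R_J$ is thus at most
$$3+(L'+\lambda)/\theta+\log K+\lambda=O\big(\ell^3K(2H)^{1/n}/n\big).$$
The divergence is nonnegative and the memory bound holds with probability at least $1/2$. Some choice of the sets therefore meets the memory bound with at most twice this divergence. □

*Proof of Theorem 2.* By Theorem 1 and Lemma 3, Err and Loss are at most $B\sqrt{2H\,\mathrm{KL}(\mathbb P\|F)}$. Parts (a) and (b) follow from Lemma 4(i) and (ii).

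Part (c) follows from (a) if $H\le K$. If $H>K$ and $\log N\ge6K\ell$, it follows from Lemma 4(iii). In the remaining case, $n=\lfloor\log N/(7\ell)\rfloor$ satisfies
$$\log(2H)\le\frac{\log N}{14\ell}\le n\le K,$$
and (b) gives (c). □

### B.4 Unpredictability of Random Mixtures

Fix $p\in(0,1)$ and $\eta\in(0,1/2]$, and let $\bar H=2^r$. For $\sigma\in\{\pm1\}^{\bar H}$, let $P_\sigma$ be the product law on $\{0,1\}^{\bar H}$ whose density with respect to the i.i.d. Bernoulli$(p)$ law $P_\circ$ is
$$\prod_t\big(1+\eta\sigma_t(d_t-p)\big).\tag{5}$$
Let $\sigma^1,\dots,\sigma^K$ be independent uniform sign vectors, and let $\xi_1,\dots,\xi_K$ be further independent uniform signs. For an integer $M\ge2$, put
$$\gamma=\eta\sqrt{\log(M\bar H^2)},\qquad\beta=\frac1{100r},\qquad\alpha=\beta/\gamma .$$
Throughout this subsection we assume
$$\alpha\ge4\sqrt{\log(4K)}.\tag{6}$$

**Lemma 5 (Unpredictability).** *Let $A$ range over all events determined by the final state of an $M$-state machine that reads $\bar H$ demands. Then*
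$$\mathbb E\sup_A\frac1K\sum_k\xi_kP_{\sigma^k}(A)\le\frac1{\sqrt K}+2\eta\sqrt{\frac{\bar H}K}+3\eta+2400\,\frac{\gamma^2r^2\bar H}K .$$

There are too many machines for a union bound. Instead, we approximate all of them within one recursively defined function class and bound the complexity of that class.

**A Class of Small Complexity.** Let $\mathrm{clip}_\alpha$ denote projection onto $[-\alpha,\alpha]$. Define classes $\mathcal C_j$ of functions on $\{\pm1\}^{2^j}$, for $0\le j\le r$, as follows. Set $\mathcal C_0=\{\sigma\mapsto\lambda\sigma:|\lambda|\le1\}$. Let $\mathcal C_{j+1}$ be the convex hull of the functions
$$(\sigma',\sigma'')\mapsto\lambda_1f_1(\sigma')+\lambda_2\big(1+\gamma\,\mathrm{clip}_\alpha f_0(\sigma')\big)f_2(\sigma''),\qquad f_0,f_1,f_2\in\mathcal C_j,\quad\lambda_1^2+\lambda_2^2\le1.\tag{7}$$
Each class is compact and convex and contains $0$.

For nonnegative random variables, write $X\preceq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$. By convexity, $X_i\preceq a_iY$ implies $\sum_iX_i\preceq(\sum_ia_i)Y$, with no independence needed. Let $Z_j$ be the Euclidean norm of a standard Gaussian vector in $\mathbb R^{2^j}$.

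**Lemma 6 (Complexity).** *Let $\sigma^1,\dots,\sigma^K$ be independent and uniform on $\{\pm1\}^{2^j}$. For every $u\in\mathbb R^K$,*
$$\Gamma_j(u):=\sup_{f\in\mathcal C_j}\Big|\sum_ku_kf(\sigma^k)\Big|\preceq2\|u\|_2Z_j .\tag{8}$$
*Moreover,*
$$\mathbb E\sup_{f\in\mathcal C_j}\sum_k\big[|f(\sigma^k)|-\alpha\big]^+\le8\cdot2^j/\alpha .\tag{9}$$

*Proof.* **Tails.** Conditioning on $\sigma'$ in (7) shows by induction that every $f\in\mathcal C_j$ has mean zero and satisfies
$$\mathbb Ee^{tf}\le e^{t^2(1+\beta)^{2j}/2}\le e^{t^2}\qquad(t\in\mathbb R).$$
Hence $\Pr(|f|>x)\le2e^{-x^2/4}$, and by (6),
$$\mathbb E[|f|-\alpha]^+\le\tfrac4\alpha e^{-\alpha^2/4}\le K^{-1/2}.\tag{10}$$

We prove (8) with $2$ replaced by $A_j=\sqrt{\pi/2}\,(1+38\beta)^j\le2$.

**Base Case.** For independent standard Gaussians $z_k$, the sum $\sum_ku_k\sigma^k$ is the conditional mean of $\sqrt{\pi/2}\sum_ku_k\sigma^k|z_k|$ given the signs. Jensen's inequality gives the claim for $j=0$.

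**Inductive Step.** Let $\Gamma',\Gamma''$ be the independent copies of $\Gamma_j(u)$ on the two halves. By (7),
$$\Gamma_{j+1}(u)\le\sqrt{\Gamma'^2+\Gamma''^2}+\gamma\,\Xi,\qquad \Xi=\sup_{f_0,f_2}\Big|\sum_ku_k\,\mathrm{clip}_\alpha f_0(\sigma'^k)\,f_2(\sigma''^k)\Big|.$$
The function $\Phi(\sqrt{x^2+y^2})$ is convex and nondecreasing in each nonnegative argument. Replacing one argument at a time gives $\sqrt{\Gamma'^2+\Gamma''^2}\preceq A_j\|u\|_2Z_{j+1}$.

To bound $\Xi$, say that a bounded class $\mathcal F$ has *size $s$* if
$$\sup_{f\in\mathcal F}\Big|\sum_k\xi_ku_kf(\sigma^k)\Big|\preceq sA_j\|u\|_2Z_j\quad\text{for all }u.$$
By the induction hypothesis, $\mathcal C_j$ on either half has size $1$. Sizes add under sums and differences. We use two standard inequalities.

- *Contraction* [20, Theorem 4.12]. If $\chi$ is $L$-Lipschitz and $\chi(0)=0$, then
$$\sup_f\Big|\sum_k\xi_ku_k\chi(f(\sigma^k))\Big|\preceq2L\sup_f\Big|\sum_k\xi_ku_kf(\sigma^k)\Big|.$$
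- *Symmetrization* [20, Lemma 6.3].
$$\sup_f\Big|\sum_ku_k(f(\sigma^k)-\mathbb Ef)\Big|\preceq2\sup_f\Big|\sum_k\xi_ku_kf(\sigma^k)\Big|.$$

Write $x=\mathrm{clip}_\alpha f_0(\sigma')$, $y=\mathrm{clip}_\alpha f_2(\sigma'')$ and $z=f_2-y$. The halves are independent, so $\mathbb E[xf_2]=0$ and
$$xf_2=(xy-\mathbb E[xy])+(xz-\mathbb E[xz]).$$

The classes $\{x+y\}$ and $\{x-y\}$ have size $4$. Also $xy=\chi(x+y)-\chi(x-y)$ for the $\alpha$-Lipschitz function $\chi(t)=\min(t^2,4\alpha^2)/4$. So $\{xy\}$ has size $16\alpha$, and the contribution of the first bracket to $\Xi$ is $\preceq32\alpha A_j\|u\|_2Z_j$.

Since $|x|\le\alpha$, the contribution of the second bracket is at most
$$\alpha\sup_{f_2}\Big|\sum_k|u_k|\big(|z(\sigma^k)|-\mathbb E|z|\big)\Big|+2\alpha\|u\|_1\sup_{f_2}\mathbb E|z|.$$
The class of functions $|z|=[|f_2|-\alpha]^+$ has size $2$, so the first term is $\preceq4\alpha A_j\|u\|_2Z_j$. By (10), the second term is at most $2\alpha\|u\|_2$. This is $\preceq2\alpha A_j\|u\|_2Z_j$ by Jensen's inequality, because $A_j\mathbb EZ_j\ge1$.

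Altogether $\gamma\Xi\preceq38\beta A_j\|u\|_2Z_{j+1}$, which completes the induction.

**Large Values.** The supremum in (9) equals
$$X=\max_{u\in\{-1,0,1\}^K}\big(\Gamma_j(u)-\alpha\|u\|_1\big).$$
For such $u$, we have $2\|u\|_2Z_j\le\alpha\|u\|_1/2+2Z_j^2/\alpha$. By (8) and (6),
$$\mathbb Ee^{\alpha X/8}\le\sum_ue^{-\alpha^2\|u\|_1/16}\,\mathbb Ee^{Z_j^2/4}=(1+2e^{-\alpha^2/16})^K\,2^{2^j/2}\le e^{2^j}.$$
Jensen's inequality gives (9). □

**Approximation of Machines.** We now relate an arbitrary machine to the classes $\mathcal C_j$.

*Proof of Lemma 5.* Fix a machine. For a dyadic interval $J$, let $P_\sigma^J(m,m'')$ and $P_\circ^J(m,m'')$ be its transition matrices across $J$. We define approximate likelihood ratios $1+G^J_\sigma$, which depend only on $\sigma|_J$. Entries with $P_\circ^J=0$ play no role and are set to zero.

For $J=\{t\}$, put
$$G^J_\sigma(m,m'')=\eta\sigma_t\,\mathbb E_\circ[d_t-p\mid m,m''].$$
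Given $G^J_\sigma$, put $\Psi^J_\sigma=\mathrm{clip}_\beta G^J_\sigma$ at entries with $P_\circ^J\ge1/(M\bar H^2)$, and $\Psi^J_\sigma=0$ at the remaining, *rare*, entries. If $J$ has halves $J_1,J_2$ and $m'$ is the state between them, put
$$G^J_\sigma(m,m'')=\mathbb E_\circ\Big[G_\sigma^{J_1}(m,m')+\big(1+\Psi_\sigma^{J_1}(m,m')\big)G_\sigma^{J_2}(m',m'')\;\Big|\;m,m''\Big].\tag{11}$$
For $|J|=2^j$, induction gives $|G_\sigma^J|\le\eta(2+\beta)^j\le2\eta|J|$.

**Step 1: Membership.** We claim that for every $m$ and every law $\nu\ll P_\circ^J(m,\cdot)$,
$$\Big(\sigma\mapsto\sum_{m''}\nu(m'')G_\sigma^J(m,m'')\Big)\in\eta\sqrt\kappa\;\mathcal C_j,\qquad\kappa=\mathrm{KL}\big(\nu\|P_\circ^J(m,\cdot)\big).\tag{12}$$
Extend $\nu$ to the demands in $J$ using their conditional $P_\circ$-law given $(m,m'')$. This leaves the divergence equal to $\kappa$. For $j=0$, Pinsker's inequality gives $|\mathbb E_\nu d_t-p|\le\sqrt\kappa$, which is (12).

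For $j>0$, the chain rule gives $\kappa=\kappa_1+\sum_{m'}\nu(m')\kappa_2(m')$. Here $\kappa_1$ is the divergence of the law of $m'$, and $\kappa_2(m')$ is that of $m''$ given $m'$.

The induction hypothesis, applied to point masses, shows that nonrare entries of $G^{J_1}$ lie in $\gamma\mathcal C_{j-1}$. Thus $\Psi^{J_1}(m,m')=\gamma\,\mathrm{clip}_\alpha f_{0,m'}$ with $f_{0,m'}\in\mathcal C_{j-1}$, where $f_{0,m'}=0$ at rare entries. Applying the hypothesis to both halves in (11), the function in (12) becomes
$$\eta\Big[\sqrt{\kappa_1}f_1+\sum_{m'}\nu(m')\sqrt{\kappa_2(m')}\,\big(1+\gamma\,\mathrm{clip}_\alpha f_{0,m'}\big)f_{2,m'}\Big],\qquad f_1,f_{2,m'}\in\mathcal C_{j-1}.$$
The number $s=\sum_{m'}\nu(m')\sqrt{\kappa_2(m')}$ satisfies $\kappa_1+s^2\le\kappa$. If $\kappa>0$, the bracket is $\sqrt\kappa$ times a convex combination of functions (7) with $\lambda_1=\sqrt{\kappa_1/\kappa}$ and $\lambda_2=s/\sqrt\kappa$. If $\kappa=0$, it vanishes. This proves (12).

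**Step 2: Approximation Error.** Fix $\sigma$ and suppress it. Define, entrywise, $\hat P^J=P_\circ^J(1+G^J)$ and $\tilde P^J=P_\circ^J(1+\Psi^J)$. With the states distributed as under $P_\circ$, let
$$e_J=\mathbb E_\circ\|P^J(m,\cdot)-\hat P^J(m,\cdot)\|_1,\qquad x_J=\mathbb E_\circ|G^J(m,m'')-\Psi^J(m,m'')|.$$
For singletons, $e_J=0$ by (5). Otherwise we use the matrix identity
$$P^J-\hat P^J=(P^{J_1}-\tilde P^{J_1})P^{J_2}+\tilde P^{J_1}(P^{J_2}-\hat P^{J_2})+(\tilde P^{J_1}\hat P^{J_2}-\hat P^J).$$
The first term contributes at most $e_{J_1}+x_{J_1}$, because $P^{J_2}$ is stochastic. The second contributes at most $(1+\beta)e_{J_2}$, because $0\le\tilde P^{J_1}\le(1+\beta)P_\circ^{J_1}$. By (11), the third has entries
$$\sum_{m'}P_\circ^{J_1}(m,m')P_\circ^{J_2}(m',m'')\,(\Psi^{J_1}-G^{J_1})(m,m'),$$
so it contributes at most $x_{J_1}$. Unrolling this recursion and using $2(1+\beta)^r\le3$, we obtain for $J_0=[0,\bar H)$
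$$e_{J_0}\le3\sum_{J\ne J_0}x_J .$$

Rare entries contribute at most $2\eta|J|/\bar H^2$ to $x_J$. At any other entry, (12) gives $|G^J-\Psi^J|=\gamma[|f|-\alpha]^+$ for some $f\in\mathcal C_j$. Let $X_J$ be the supremum in (9) for the vectors $\sigma^k|_J$. Since $\sum_{J\ne J_0}|J|=r\bar H$ and $2r\le\bar H$,
$$\frac1K\sum_ke_{J_0}(\sigma^k)\le3\eta+\frac{3\gamma}K\sum_{J\ne J_0}X_J.\tag{13}$$
The right side does not depend on the machine. By (9), its mean is at most $3\eta+2400\gamma^2r^2\bar H/K$.

**Step 3: Conclusion.** For nonempty $A$, apply (12) to the $P_\circ$-law of the final state given $A$. Its divergence is $\log(1/P_\circ(A))$, and $x\sqrt{\log(1/x)}\le1$ on $(0,1]$. Hence there is $f\in\mathcal C_r$ with
$$|P_\sigma(A)-P_\circ(A)-\eta f(\sigma)|\le e_{J_0}(\sigma)\quad\text{for all }\sigma.$$
The supremum in the lemma is therefore at most $|\sum_k\xi_k|/K+\eta\Gamma_r(\xi)/K$ plus the right side of (13). By (8), $\mathbb E\Gamma_r(\xi)\le2\sqrt{K\bar H}$. Taking expectations finishes the proof. □

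### B.5 Proof of the Lower Bound

*Proof of Theorem 3.* By giving surplus components weight zero, we may assume $K\le H$. Put
$$c_+=c_{\rm setup}+c_{\rm hold}+c_{\rm backlog},\qquad p=c_{\rm hold}/c_+,\qquad v=p(1-p).$$
Take uniform weights, and let component $k$ have the law $P_{\sigma^k}$ from (5), so that $P_h(1\mid k)=p+\eta v\sigma^k_h$. Then $\mu\ge p/2$. Every nondegenerate Bernoulli law is a discretized Gaussian truncated to $[0,1]$, as one sees by varying the location.

**Cost Identity.** Start at $I_0=0$, and let $y_h=I_h+q_h\in\{0,1\}$. A backlogged unit forces a setup in the next period. Charging this setup to the period of the backlog, the total cost is
$$\sum_h\big[(c_{\rm backlog}+c_{\rm setup})d_h-c_+y_h(d_h-p)\big]-c_{\rm setup}\mathbf 1\{I_H=-1\}+c_{\rm setup}\#\{h:I_h=0,\,y_h=1\}.\tag{14}$$
For fixed signs, let $C_\sigma=(c_{\rm backlog}+c_{\rm setup})\mathbb E\sum_hd_h$. Every policy satisfies $\mathbb E[y_h(d_h-p)]=\eta v\,\mathbb E[y_h\sigma_h^k]$.

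**Finite-State Policies.** Define
$$S_h=\sup_A\frac1K\sum_k\sigma_h^kP_{\sigma^k}(A),$$
where $A$ ranges over events determined by a $3N$-state machine reading $d_{<h}$. Under a deterministic $N$-state policy, $(m_h,I_h)$ is such a machine, so $\mathbb E[y_h\sigma_h^k]\le S_h$. By (14), every $N$-state policy, randomized or not, costs at least
$$C_\sigma-c_{\rm setup}-c_+\eta v\sum_hS_h.\tag{15}$$

The same bound holds for $V_0^{\rm reduced}(0,w)$ under a centroidal reduction. Indeed, this value is the cost of the greedy policy under $\hat{\mathbb P}$. Write $\boldsymbol\sigma_h=(\sigma_h^k)_k$ and $\zeta_h=\langle\hat b_h,\boldsymbol\sigma_h\rangle$. By Lemma 1, mean demands agree under $\mathbb P$ and $\hat{\mathbb P}$, and
$$\hat{\mathbb E}[y_h(d_h-p)]\le\eta v\,\mathbb E[\zeta_h]^+=\eta v\,\mathbb E\big[\sigma_h^k\mathbf 1\{\zeta_h>0\}\big]\le\eta vS_h .$$

**A Policy with the Exact Belief.** Let $\psi_h=\langle b_h,\boldsymbol\sigma_h\rangle$. Choose $y_h=1$ if $I_h=1$, or if $I_h=-1$ and $\psi_h>0$. Otherwise choose $y_h=0$. The last term of (14) vanishes, so
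$$V_0^{\rm mix}(0,w)\le C_\sigma-c_+\eta v\sum_h\mathbb E[y_h\psi_h].\tag{16}$$

From now on, average over the signs as well. The vector $\boldsymbol\sigma_h$ is symmetric and independent of $(I_h,b_h)$. Therefore
$$\mathbb E[y_h\psi_h]=\tfrac12\mathbb E\big[\mathbf 1\{I_h=-1\}|\psi_h|\big]\ge\tfrac12\Pr(I_h=-1)-\tfrac12\mathbb E[1-\psi_h^2].$$
Under this policy, every unit served from stock is preceded by a distinct backlogged unit. Hence $\sum_{h<H}\Pr(I_h=-1)\ge p(H-1)/2\ge pH/4$.

For any fixed signs, the chain rule and Pinsker's inequality give
$$\log K\ge\sum_h\mathrm{MI}(k;d_h\mid d_{<h})\ge2\eta^2v^2\sum_h\mathbb E(\sigma_h^k-\psi_h)^2=2\eta^2v^2\sum_h\mathbb E[1-\psi_h^2].$$
Combining these estimates,
$$\sum_h\mathbb E[y_h\psi_h]\ge\frac{pH}8-\frac{\log K}{4\eta^2v^2}.\tag{17}$$

**Choice of Parameters.** For a small constant $c_1$, set
$$\eta=c_1\sqrt{\frac K{H\log(NH)\log^3H}},\qquad M=3N.$$
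Since $\bar H<2H$, $r\le3\log H$ and $\log(M\bar H^2)\le4\log(NH)$, we have
$$\gamma^2r^2\le\frac{36c_1^2K}{H\log H}.$$
As $K\le H$, both (6) and $\eta\le1/2$ hold for small $c_1$.

The probabilities in $S_h$ involve only signs before period $h$, so $\boldsymbol\sigma_h$ can play the role of $\xi$. Machines reading $d_{<h}$ extend to length $\bar H$ by freezing their state. Lemma 5 therefore gives $\mathbb ES_h\le K^{-1/2}+O(c_1)$.

Fix $c_1$ so that the last term is at most $p/32$. The hypothesis of the theorem gives
$$K\ge\frac{\log(NH)\log^4H}{c_0},\qquad \eta^2H\ge\frac{c_1^2\log H}{c_0}.$$
For small enough $c_0$, it follows that $\mathbb ES_h\le p/16$, that the last term of (17) is at most $pH/32$, and that $c_{\rm setup}\le c_+vp\,\eta H/64$.

The mean over the signs of (15) minus the right side of (16) is then at least
$$c_+\eta v\Big(\frac{pH}8-\frac{pH}{32}-\frac{pH}{16}\Big)-c_{\rm setup}\ge\frac{c_+vp\,c_1}{64}\sqrt{\frac{HK}{\log(NH)\log^3H}}.$$
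Some choice of signs attains at least this mean. For that choice, (15) holds for all $N$-state policies and all centroidal reductions simultaneously. Finally, $\mathrm{Err}(\Pi)\ge V_0^{\rm reduced}(0,w)-V_0^{\rm mix}(0,w)$. Decreasing $c_0$ if necessary completes the proof. □
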